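# Separation of Tree and Graph Grammars by Piecewise Testable Languages

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Notation and Definitions
3. Separability of Tree Grammars
   - 3.1 Separation Algorithm
   - 3.2 Time Complexity
4. Lower Bounds
   - 4.1 Construction of the Grammars
   - 4.2 Correctness
   - 4.3 Time and Depth
5. Graph Grammars
6. Conclusions and Future Work

References

## 1 Introduction

In syntactic pattern recognition each class of objects is modelled by a language inferred from examples. A family of models is adequate for a task only if it can keep the classes apart.

López, Ruiz and García [17] defined the $k$-Piecewise Testable Tree Languages ($k$-PTTL), in which membership depends on the pieces of depth $k$ of a tree, and studied their inference from positive data. They point to tree adjoining grammars as a field of application, and to graph grammars as a more expressive primitive. The value of $k$ is an input of their algorithm. The smallest $k$-PTTLs containing samples of two classes are disjoint for all samples exactly when some $k$-PTTL separates the classes. Thus one needs to know whether a suitable $k$ exists, and how large it must be.

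For strings, separability by piecewise testable languages is decidable in polynomial time for finite automata [5], and it is decidable for context-free grammars [6]. For regular tree languages, both piecewise testability [2] and separability [10] are decidable. Downward closures are computable for safe recursion schemes [1], which gives decidability for ordinary tree adjoining grammars. As far as we know, the complexity has not been determined for any non-regular family of tree grammars.

This work determines it for multi-component tree adjoining grammars, which include the ordinary and the synchronous ones. The answer is given by the length function $K$ of Kruskal's tree theorem, whose growth is at the level of the small Veblen ordinal.

1. For grammars of size $n$, separability is decidable in time $K(O(n^2))$. If some depth separates, then depth $K(O(n^2))$ does.
2. The problem is complete for time $K(n^{O(1)})$, and there are separable grammars of size polynomial in $n$ that need depth greater than $K(n)$. Both facts hold with two components and without adjunction. No algorithm for the problem can be proved to halt in Peano arithmetic, or even in $\mathrm{ATR}_0$.
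3. For hyperedge replacement graph grammars, with minors as pieces, separability is still decidable, but no algorithm for it can be proved to halt in $\Pi^1_1\text{-}\mathrm{CA}_0$.

For comparison, the catalogue of complete problems for fast-growing classes in [19] ends at the ordinal $\varepsilon_0$, with problems such as those of [11].

The lower bounds are the main contribution. Informally, piecewise tests cannot count positions in a long list, but they can locate an entry that is a piece of no later entry. Our two grammars jointly certify this property for one entry after another, each time using only the part of the tree already located. In this way they control a computation as long as a bad sequence of trees.

Section 2 fixes the notation, Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 deals with graphs, and Section 6 states what remains open.

## 2 Notation and Definitions

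Alphabets are finite and each symbol has one rank. The set of trees over $V$ is $V^T$. The number of nodes of $t$ is $|t|$, a leaf has depth $0$, and $u\cdot\ell$ is the $\ell$-th child of the node $u$.

An *embedding* of $s$ in $t$ is a label-preserving map $\eta$ on nodes such that $\eta(u\cdot\ell)$ lies in the $\ell$-th subtree of $\eta(u)$. If one exists, $s$ is a *piece* of $t$ and we write $s\sqsubseteq t$. Tuples are compared componentwise. The set of pieces of members of $L$ is ${\downarrow}L$.

We write $t\equiv_k s$ if $t$ and $s$ have the same pieces of depth at most $k$. A $k$-PTTL is a union of classes of $\equiv_k$. In [17] a piece may also end at inner symbols. Such a piece occurs exactly when one of finitely many ordinary pieces, at most one level deeper, occurs.

Two languages $L_1,L_2$ are *$k$-separable* if some $k$-PTTL contains $L_1$ and is disjoint from $L_2$. Equivalently, no $t\in L_1$ and $s\in L_2$ satisfy $t\equiv_k s$. They are *separable* if this holds for some $k$.

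A sequence $x_1,x_2,\dots$ is *bad* if $x_i\not\sqsubseteq x_j$ whenever $i<j$. Every bad sequence of trees, or of tuples of fixed length, is finite [13, 15]. Let $K_\Sigma(n)$ be the greatest length of a bad sequence over $\Sigma$ with $|x_i|\le ni$ for all $i$. It exists by König's lemma. If $\Sigma_n$ has one symbol of each rank $0,\dots,n$, we define
$$K(n)=K_{\Sigma_n}(n).$$
The class KRUSKAL consists of the problems decided by a deterministic one-tape machine in time $K(p(n))$, for some polynomial $p$. A function is *elementary* if it is computable in time bounded by a tower of exponentials of fixed height.

Strings are written as unary trees ending in a constant $\bot$. A *list* $[y_1,\dots,y_m]$ is the tree $y_1:(y_2:\cdots(y_m:\bot))$, where the colon is a binary symbol that does not occur in the entries. Each kind of list has its own colon. Hence an embedding between lists embeds entries in distinct entries, preserving their order.

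A *context* is a tree with exactly one occurrence of an extra constant $\square$, and $s\cdot t$ is the result of substituting $t$ for $\square$ in $s$. In a *grammar*, each nonterminal has a fixed number of components, each of sort tree or context. The rules have the form
$$A(e_1,\dots,e_d)\leftarrow B_1(\bar y_1),\dots,B_m(\bar y_m).$$
The variables of the premises are distinct, and each occurs at most once on the left. The $e_i$ are well-sorted expressions built from variables, $\square$, symbols of $V$ and substitution. The sets of tuples $L(A)$ are the least sets closed under the rules. The language $L(G)$ is $L(S)$, where the initial nonterminal $S$ has one component, of sort tree.

These are the multi-component tree adjoining grammars in the sense of [7]. A *substitution grammar* is one that uses no contexts.

**Example 2.1** The rules
$$\mathit{Id}(f(y_1,\dots,y_r),f(y'_1,\dots,y'_r))\leftarrow \mathit{Id}(y_1,y'_1),\dots,\mathit{Id}(y_r,y'_r)\qquad(f\in V)$$
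generate the pairs $(t,t)$. Likewise, with one nonterminal per state, two components suffice to generate the graph of a finite string transducer.

## 3 Separability of Tree Grammars

**Definition 3.1** A *zigzag* between $L_1$ and $L_2$ is an infinite sequence $u^1\sqsubseteq u^2\sqsubseteq\cdots$ with $u^\nu\in L_1$ for odd $\nu$ and $u^\nu\in L_2$ for even $\nu$.

**Example 3.2** A common member of two languages gives a constant zigzag. The languages $\{f(a^m,a^m)\mid m\ge0\}$ and $\{f(a^m,a^{m+1})\mid m\ge0\}$ are disjoint, but they also have a zigzag.

### 3.1 Separation Algorithm

The characterization of separability by zigzags is known [5, 10], and the method of Figure 1 is a variant of the construction of separators in [14]. We include the proof because we need the depth that it provides.

```
Input:  Two languages L1, L2.
Output: A separating depth, or "not separable".
Method: W = ∅      (D always denotes the set of trees with no piece in W)
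        while D ≠ ↓(Lj ∩ D) for some j in {1,2}
            add to W a smallest tree of D − ↓(Lj ∩ D)
        endwhile
        if D = ∅ then return the greatest depth of a tree in W
                 else return "not separable"
EndMethod.
```
Figure 1: Separation algorithm.

**Theorem 3.3** *The method of Figure 1 ends after finitely many iterations and its answer is correct. Two languages are separable if and only if they have no zigzag.*

*Proof.* The trees $w_1,w_2,\dots$ added to $W$ form a bad sequence, so the loop ends. Let $j_i$ be the value of $j$ used for $w_i$.

Suppose that finally $D=\emptyset$, and let $k$ be the returned value. Given a tree $t$, let $i$ be least with $w_i\sqsubseteq t$. Then $t$ was in $D$ when $w_i$ was chosen, so $t\notin L_{j_i}$. Two $\equiv_k$-equivalent trees have the same $i$, so both lie outside $L_{j_i}$. Hence the languages are $k$-separable.

If $D\ne\emptyset$, every tree of $D$ embeds in a tree of $L_1\cap D$ and in a tree of $L_2\cap D$, which gives a zigzag. Along any zigzag the sets of pieces of depth at most $k$ increase, so they become constant. Thus a zigzag excludes $k$-separability for every $k$. $\square$

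It remains to compute the downward closures. We follow an idea used for graphs by Courcelle and Sénizergues [4]: a grammar whose rules increase size has only one fixed point. For a nonterminal $X$, let $S_X$ be the set of tuples of the sorts of $X$ that contain at least one symbol of $V$.

**Lemma 3.4** *From a grammar $G$ and an automaton for a regular language $D$, one can compute in elementary time a grammar $H$ for ${\downarrow}(L(G)\cap D)$, with no more components than $G$, such that:*

1. *$L(X)=S_X\cap{\downarrow}L(X)$ for every nonterminal $X$;*
2. *every rule uses each of its variables exactly once, and has a symbol of $V$ or at least two premises.*

*Proof.* Take a deterministic automaton for $D$. Annotate each tree component with its state and each context component with its map on states. This gives a grammar for $L(G)\cap D$, which we call $G$ again.

Add all the variants of the rules in which some subexpressions $f(e_1,\dots,e_r)$ are replaced by one of their arguments. A context component may now lose its $\square$, and we put $s\cdot t=s$ when $s$ has none. Each nonterminal $A$ now generates exactly ${\downarrow}L(A)$. One inclusion holds because all the operations are monotone. For the other, every piece is obtained by replacing nodes by one of their subtrees. Since the rules do not copy, these replacements can be made at the corresponding occurrences of symbols in the derivation.

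Next we restore the sorts and remove deletion. The new nonterminal $(A,I,J)$ stands for the restrictions to the components $I$ of those tuples of ${\downarrow}L(A)$ in which, within $I$, exactly the components $J$ contain $\square$. Given a rule and $I$, choose which context variables contain $\square$, discard the expressions outside $I$, and simplify $e\cdot e'$ to $e$ whenever $e$ has no $\square$. The surviving variables determine the new premises, which may have no components. The values of the retained expressions do not depend on the discarded variables. So the new rules generate the intended sets, and these sets are downward closed within their sorts.

Each nonterminal has at most one tuple without symbols of $V$, namely $(\square,\dots,\square)$. Eliminate these tuples as one eliminates the empty word from a context-free grammar. This gives property 1.

The rules that violate property 2 now have one premise and no symbol of $V$. Their expressions are products of variables, so there are only elementarily many such maps. Close these rules under composition, compose them with the other rules, and remove them. $\square$

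```
Input:  The grammar H of Lemma 3.4.
Output: An automaton for each L(X).
Method: W_X = ∅ for every X
        (E_X denotes the set of tuples of S_X with no piece in W_X;
         F_X denotes the set of tuples obtained by applying one rule
         for X to tuples taken from the sets E_Y of its premises)
        while E_X − F_X ≠ ∅ for some X
            add to W_X a smallest tuple of E_X − F_X
        endwhile
        return the sets E_X
EndMethod.
```
Figure 2: Computation of the downward closure.

**Lemma 3.5** *The method of Figure 2 ends with $E_X=L(X)$ for all $X$. Each iteration takes time elementary in the size of the stored data.*

*Proof.* The inclusions $L(X)\subseteq E_X$ are invariant. Indeed, they imply $L(X)\subseteq F_X$, so the added tuple $p$ is not in $L(X)$. By property 1, $p$ is a piece of no member of $L(X)$. The tuples added to each $W_X$ form a bad sequence, so the loop ends.

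At the end $E_X\subseteq F_X$ for all $X$. By property 2, every tuple of $E_X$ is obtained by a rule from tuples of the sets $E_Y$ with fewer symbols of $V$. By induction, $E_X\subseteq L(X)$.

Read a tuple as a tree under a new root. The regular sets of tuples are the finite unions of products of regular sets, and $E_X$ is regular. Since each variable occurs once, a rule maps a product of regular sets to a product of regular sets. Hence $F_X$ is regular too. The required operations on automata, including the search for a smallest member, take elementary time. $\square$

### 3.2 Time Complexity

The following lemma is a form of Friedman's method for slowing down a bad sequence (see [20]). Here $g^i$ is the $i$-th iterate of $g$.

**Lemma 3.6** *Let $g$ be increasing and primitive recursive, with $g(m)>m$. There is a constant $c$ with the following property. If $y_1,\dots,y_N$ is a bad sequence over at most $n$ symbols of rank at most $n$, and $|y_i|\le g^i(n)$, then $g^{N+1}(n)\le K(cn^2)$.*

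*Proof.* Let $A_d(m)-m$ be the greatest length of a lexicographically decreasing sequence of $d$-tuples of natural numbers whose $j$-th member has entries at most $m+j$. Then $A_1(m)=2m+2$. Letting the first coordinate descend from $m+1$ to $0$ gives $A_{d+1}(m)\ge A_d^{m+2}(m)$. This is Ackermann's recursion, so for some $d$ we have $A_d(m)-m\ge g(m)$ for all $m$.

Put $m_i=g^i(n)$, and take new symbols $\#,a,\bot$ and a new constant $y_0$. For $i=0,\dots,N$, form a block of $m_{i+1}$ trees
$$\#(y_i,a^{v_1},\dots,a^{v_d}),$$
where $v$ runs through such a decreasing sequence for $m=m_i$. The concatenation of the blocks is bad, and its length is at least $m_{N+1}$.

The $j$-th tree of block $i$ has size at most $(2d+1)(m_i+j)$. Its position $J$ in the concatenation is $j$ if $i=0$, and at least $m_i+j$ otherwise. So its size is $O(nJ)$.

Finally, give the symbols distinct positive ranks, all $O(n)$, by appending leaves to their lists of children. This produces trees over $\Sigma_{O(n)}$ of size $O(n^2J)$. An embedding between padded trees restricts to an embedding between the original ones, so the sequence remains bad. $\square$

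**Theorem 3.7** *There is a constant $c$ such that separability of two grammars of total size $n$ is decidable in time $K(cn^2)$. If the languages are separable, they are $K(cn^2)$-separable.*

*Proof.* Run Figure 1. In each iteration, apply Figure 2 to the disjoint union of the two grammars given by Lemma 3.4, whose nonterminals we number $X_1,\dots,X_M$. An *event* is an addition to $W$ or to some $W_X$. With new symbols, we assign a tree to each event:

- To the addition of $w$ to $W$ we assign $\alpha(w)$.
- To the addition of $p$ to $W_{X_j}$ we assign $\beta(w,a^j,a^{M-j},p_1,\dots,p_n)$. Here $w$ is the last tree added to $W$, or a new constant if there is none, and $p$ is padded with $\square$ to $n$ components.

The resulting sequence $y_1,\dots,y_N$ is bad. The symbols $\alpha,\beta$ occur only at roots, and the trees added to $W$ form a bad sequence. So an embedding could only relate two $\beta$-trees from the same iteration of Figure 1. These have the same $M$, which forces the same $j$, and the tuples added to $W_{X_j}$ form a bad sequence.

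The work between consecutive events is elementary in the size of the stored data. Hence there is an elementary $g$, independent of the input, such that $|y_i|\le g^i(n)$ and the run takes at most $g^{N+1}(n)$ steps. There are at most $n+6$ symbols, of rank at most $n+3$, so Lemma 3.6 bounds the running time. The returned depth is at most the running time. $\square$

## 4 Lower Bounds

A *process* consists of a string $v_1$, a partial function $\mu$ computed by a finite transducer, and a regular set $\mathit{Acc}$ of strings. We put $v_{i+1}=\mu(v_i)$. A deterministic Turing machine with its input gives a process, in which $v_i$ describes the machine after $i-1$ steps.

**Theorem 4.1** *Given an alphabet $\Sigma$, a number $n\ge1$ in unary and a process, one can construct in polynomial time two substitution grammars, with at most two components per nonterminal, for whose languages $L_1,L_2$ the following are equivalent:*

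1. *$v_N\in\mathit{Acc}$ for some $N\le K_\Sigma(n)+1$.*
2. *$L_1\cap L_2\ne\emptyset$.*
3. *There is a zigzag between $L_1$ and $L_2$.*

As in the classical encoding of computations by two context-free languages [12], each grammar checks alternate links of a computation. The difficulty is to prove that 3 implies 1, since no single tree of a zigzag need pass both checks.

### 4.1 Construction of the Grammars

**Definition 4.2** A *marked tree* is a tree over $\Sigma$ with a string of bits, called a *stack*, at each node. A marked node labelled $f$ is coded by a symbol $\hat f$ with one extra, last, child that holds the stack. We write $\hat x$ for the tree $x$ with empty stacks. A *data list* is a list of marked trees, and its *nodes* are their marked nodes.

A *configuration* is a tree $\langle P,b,v,Z\rangle$ with its own root symbol. The *pile* $P$ is a list of trees over $\Sigma\cup\{\bot\}$, the *clock* $b$ belongs to $a^*$, $v$ is a string of the process, and $Z$ is a data list. The triple $(P,b,v)$ is the *control*.

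The instructions build a tree on the pile and, in parallel, search for it in the whole data list.

**Definition 4.3** Every instruction adds one letter to the clock and leaves $v$ unchanged.

- *idle* does nothing else.
- *new*$(f)$ puts $f(\bot,\dots,\bot)$ at the front of the pile. At each node of $Z$ it pushes a bit, which is $1$ exactly if the node is labelled $f$.
- *attach*$(f,\ell)$ requires the pile to begin with a tree $y\in\Sigma^T$, followed by a tree with root $f$ whose $\ell$-th child is $\bot$. It merges these entries by putting $y$ in place of that child. At each node $u$ of $Z$, the stack must begin with two bits $\beta\alpha$, which are replaced by one bit. The new bit is $\alpha$, except that it may be $0$ if, before the instruction, no node in the $\ell$-th subtree of $u$ had first bit $1$.

Instructions act deterministically on the control and do not change the underlying trees of the data list. A sequence of instructions that takes the empty pile to $[x]$, with $x\in\Sigma^T$, has one *new* for each node of $x$ and one *attach* for each edge. It therefore has $2|x|-1$ instructions other than *idle*.

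Let $\mathit{next}(Z)$ be the result of removing the first entry of $Z$, if there is one, and emptying all the stacks.

**Definition 4.4** A *round* is a list of configurations $[c_1,c'_1,\dots,c_m,c'_m]$ with $m\ge1$. A *record* with $N\ge1$ rounds is a tree
$$\rho\bigl(Z,b_1,R_1,\ \sigma(x_1,b_2,R_2,\ \sigma(x_2,b_3,R_3,\ \cdots\ \sigma(x_{N-1},b_N,R_N,\bot)\cdots))\bigr),$$
where $\rho,\sigma$ are new symbols, $Z$ is a data list, $b_i\in a^*$, the $R_i$ are rounds and $x_i\in\Sigma^T$.

The language $L_1$ consists of the records such that:

- **(A1)** $Z=[\hat x_1,\dots,\hat x_{N-1}]$.
- **(A2)** If $b_i=a^m$, then $R_i$ has $2m$ entries.
- **(A3)** In every round, each $c'_j$ results from $c_j$ by an instruction.

The language $L_2$ consists of the records such that:

- **(B1)** In every round, $c'_j=c_{j+1}$ for all $j<m$.
- **(B2)** $b_1=a^{2n}$, and $R_1$ begins with $\langle[\,],a^{2n},v_1,\mathit{next}(Z)\rangle$.
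- **(B3)** For $i<N$, the round $R_i$ ends with some $\langle[x_i],b_{i+1},v,Y\rangle$ in which $Y$ has no bit $1$, and $R_{i+1}$ begins with $\langle[\,],a^{2n},\mu(v),\mathit{next}(Y)\rangle$.
- **(B4)** The process string in the last configuration of $R_N$ belongs to $\mathit{Acc}$.

**Lemma 4.5** *$L_1$ and $L_2$ have substitution grammars with at most two components, in which every variable is used. They can be constructed in polynomial time.*

*Proof.* As in Example 2.1, we have nonterminals for the following:

- the identity $\mathit{Id}$ on each kind of object;
- the pairs $(x,\hat x)$, called $\mathit{Hat}$;
- the graphs $\mathit{Mu}$ of $\mu$ and $\mathit{Next}$ of $\mathit{next}$;
- the restriction $\mathit{Next}_0$ of $\mathit{Next}$ to inputs with no bit $1$;
- the regular set $\mathit{Final}$ of configurations whose process string is in $\mathit{Acc}$.

The effect of *new*$(f)$ on a marked tree is local to each node. For *attach*$(f,\ell)$ we use two nonterminals, *Any* and *Zero*, where *Zero* also requires all first bits to be $0$. For each symbol $\hat h$ and bits $\beta$ and $\gamma\le\alpha$, take the rule
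$$X\bigl(\hat h(y_1,\dots,y_r,\beta\alpha\pi),\ \hat h(y'_1,\dots,y'_r,\gamma\pi')\bigr)\leftarrow X_1(y_1,y'_1),\dots,X_r(y_r,y'_r),\mathit{Id}(\pi,\pi').$$
If $X=\mathit{Zero}$ we require $\beta=0$. We put $X_j=\mathit{Zero}$ if $X=\mathit{Zero}$, or if $j=\ell$ and $\gamma<\alpha$. Otherwise $X_j=\mathit{Any}$. These relations extend entry by entry to data lists. The control changes only at bounded depth, and its remaining parts are related by $\mathit{Id}$. This gives a nonterminal $\mathit{Step}$ for the pairs in (A3).

The grammar for $L_1$ is:
$$\begin{aligned}
&S(\rho(z,b,r,y))\leftarrow \mathit{Main}(z,y),\ \mathit{Round}(b,r)\\
&\mathit{Main}(\bot,\bot)\leftarrow\\
&\mathit{Main}(x':z,\ \sigma(x,b,r,y))\leftarrow \mathit{Hat}(x,x'),\ \mathit{Round}(b,r),\ \mathit{Main}(z,y)\\
&\mathit{Round}(a(\bot),\ [c,c'])\leftarrow \mathit{Step}(c,c')\\
&\mathit{Round}(a(b),\ c:c':r)\leftarrow \mathit{Step}(c,c'),\ \mathit{Round}(b,r).
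\end{aligned}$$

In the grammar for $L_2$, the nonterminal $\mathit{Rest}$ generates the remainder of a round together with the remainder of the record:
$$\begin{aligned}
&S(\rho(z,\ a^{2n},\ \langle[\,],a^{2n},v_1,z'\rangle:r,\ y))\leftarrow \mathit{Next}(z,z'),\ \mathit{Rest}(r,y)\\
&\mathit{Rest}(c:c':r,\ y)\leftarrow \mathit{Id}(c,c'),\ \mathit{Rest}(r,y)\\
&\mathit{Rest}\bigl([\langle[x],b,v,z\rangle],\ \sigma(x',b',\langle[\,],a^{2n},v',z'\rangle:r,y)\bigr)\\
&\qquad\leftarrow \mathit{Id}(x,x'),\ \mathit{Id}(b,b'),\ \mathit{Mu}(v,v'),\ \mathit{Next}_0(z,z'),\ \mathit{Rest}(r,y)\\
&\mathit{Rest}([c],\bot)\leftarrow \mathit{Final}(c).\qquad\square
\end{aligned}$$

### 4.2 Correctness

**Lemma 4.6** *If $N\le K_\Sigma(n)+1$ and $v_N$ is defined, then some record with $N$ rounds satisfies (A1)–(A3) and (B1)–(B3), and has $v_N$ in its last configuration.*

*Proof.* Take a bad sequence $x_1,\dots,x_{N-1}$ with $|x_i|\le ni$. Define $Z$ by (A1), and put $b_i=a^{2ni}$. Round $i$ starts as (B2) or (B3) prescribes and performs $2ni$ instructions, so its clock ends as $b_{i+1}$. If $i<N$, it builds $x_i$ and then stays idle, and *attach* writes $0$ whenever it may. Round $N$ is idle throughout.

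By induction on the instructions of a round, every stack has the length of the pile. Moreover, the $d$-th bit at a node $u$ is $1$ exactly if the $d$-th entry of the pile, disregarding its leaves $\bot$, has an embedding that sends its root to $u$.

The data list of round $i$ consists of $x_{i+1},\dots,x_{N-1}$ with their stacks. Since $x_i$ embeds in none of them, no bit $1$ remains at the end of the round. Thus (B3) holds. The other conditions hold by construction. $\square$

Below, "almost all" means "all but finitely many". A sequence $(y^\nu)$ is *ascending* if $y^\nu\sqsubseteq y^{\nu+1}$ for almost all $\nu$. A set $C$ of objects of one kind is *convex* if, among such objects, $y\sqsubseteq y'\sqsubseteq y''$ and $y,y''\in C$ imply $y'\in C$. Singletons, upward closed sets, and the set of lists of a given length are convex. We repeatedly use the following immediate property:

> $(*)$ If infinitely many members of an ascending sequence lie in a convex set, then almost all of them do.

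**Lemma 4.7** *If $L_1$ and $L_2$ have a zigzag, then $v_N\in\mathit{Acc}$ for some $N\le K_\Sigma(n)+1$.*

*Proof.* Let $(u^\nu)$ be the zigzag, and mark the parts of $u^\nu$ with the superscript $\nu$. Conditions (A) hold for odd $\nu$, and conditions (B) for even $\nu$. Fix an embedding of each $u^\nu$ in $u^{\nu+1}$.

Since $\rho$ occurs only at the root, $Z^\nu$, $b_1^\nu$ and $R_1^\nu$ are ascending. The embedding sends the $i$-th occurrence of $\sigma$ to the $j$-th one, for some $j=\varphi_\nu(i)\ge i$. It then embeds $x_i^\nu,b_{i+1}^\nu,R_{i+1}^\nu$ in $x_j^{\nu+1},b_{j+1}^{\nu+1},R_{j+1}^{\nu+1}$, respectively. The number of rounds is nondecreasing in $\nu$. Let $N$ be its limit, possibly infinite.

Let $U(x,d)$ be the set of data lists in which $x$ embeds in the underlying tree of some entry at position $d$ or later. This set is upward closed and preserved by instructions, and $\mathit{next}$ maps $U(x,d+1)$ into $U(x,d)$.

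We prove the following by induction on the integers $i\le N$:

- **(a)** $b_i^\nu$ and $R_i^\nu$ are ascending.
- **(b)** For almost all even $\nu$, $b_i^\nu=a^{2ni}$, and $R_i^\nu$ begins with control $([\,],a^{2n},v_i)$ and empty stacks.
- **(c)** For every $x$ and $d\ge1$, if $Z^\nu\in U(x,d+i)$ for almost all $\nu$, then the first data list of $R_i^\nu$ is in $U(x,d)$ for almost all even $\nu$.

For $i=1$ we have already seen (a), and (B2) gives (b) and (c). Assume the three statements for $i$, and put $m=2ni$.

*Step 1: information passes through round $i$.* By $(*)$, $b_i^\nu=a^m$ for almost all $\nu$. By (A2) and $(*)$, $R_i^\nu$ has $2m$ entries for almost all $\nu$. An embedding between lists of equal length preserves positions. Hence each of the $2m$ configurations, and each of its four fields, forms an ascending sequence.

For each $j\le m$, choose by (A3) an instruction $\iota_j$ that leads from $c_j^\nu$ to $c_j'^\nu$ for infinitely many $\nu$. Let $C_0,\dots,C_m$ be convex sets of data lists such that every result of applying $\iota_j$ to a member of $C_{j-1}$ lies in $C_j$. Then:

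> $(**)$ If the first data list of $R_i^\nu$ is in $C_0$ for infinitely many $\nu$, then the last one is in $C_m$ for almost all $\nu$.

Indeed, suppose the data list of $c_j^\nu$ is in $C_{j-1}$ for infinitely many $\nu$. By $(*)$ this holds for almost all $\nu$. So the data list of $c_j'^\nu$ is in $C_j$ for infinitely many $\nu$, and hence for almost all. By (B1), that of $c_{j+1}^\nu$ is in $C_j$ for almost all even $\nu$, and we continue in the same way.

The same argument, with singletons, applies to the controls. For almost all $\nu$, they are those obtained from $([\,],a^{2n},v_i)$ by $\iota_1,\dots,\iota_m$. The last one is $(P,a^{2n(i+1)},v_i)$, for a fixed pile $P$.

If $i=N$, then (B4) gives $v_N\in\mathit{Acc}$, and the induction ends. Suppose that $i<N$. By (B3), $P=[x_i]$ for a fixed tree $x_i\in\Sigma^T$, and
$$x_i^\nu=x_i\quad\text{for almost all even }\nu.\tag{1}$$
Since $2|x_i|-1\le m$, we have $|x_i|\le ni$. Condition (B3) also gives (b) for $i+1$. Statement (c) for $i+1$ follows from (c) for $i$, from $(**)$ with every $C_j$ equal to $U(x,d+1)$, and from (B3).

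*Step 2: the search for $x_i$ is reliable.* We claim that
$$\text{for almost all odd }\nu,\quad x_i\not\sqsubseteq x_j^\nu\ \text{ for every }j>i.\tag{2}$$

The instructions $\iota_1,\dots,\iota_m$ build $x_i$. After the first $j$ of them the pile has some length $h$, and the roots of its entries correspond to nodes $p_1,\dots,p_h$ of $x_i$. Let $C_j$ be the set of data lists in which all stacks have length at most $h$, and for which there is an embedding $\eta$ of $x_i$ in the underlying tree of an entry such that:

- the stack at every node of the image of $\eta$ has length exactly $h$;
- for each $d\le h$, the $d$-th bit at $\eta(p_d)$ is $1$.

The set $C_j$ is convex. Let $Y\sqsubseteq Y'\sqsubseteq Y''$ with $Y,Y''\in C_j$. The stacks of $Y'$ embed in stacks of $Y''$, so their length is at most $h$. Compose the map $\eta$ for $Y$ with the embedding of $Y$ in $Y'$. A stack of length $h$ that embeds in a stack of length at most $h$ is equal to it. So the composite shows that $Y'\in C_j$.

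Moreover, $\iota_j$ takes $C_{j-1}$ into $C_j$, with the same $\eta$. All stacks change their length as the pile does, and untouched bits keep their correspondence with the pile. For *new*$(f)$, the new node of $x_i$ is labelled $f$, so its image receives the bit $1$. For *attach*$(f,\ell)$, we have $p_1=p_2\cdot\ell$ before the instruction. Then $\eta(p_1)$ lies in the $\ell$-th subtree of $\eta(p_2)$ and has first bit $1$. Thus the new bit at $\eta(p_2)$ must equal its second bit, which is $1$.

Suppose that (2) fails. By (A1) and $(*)$, $Z^\nu\in U(x_i,i+1)$ for almost all $\nu$. By (b) and (c), the first data list of $R_i^\nu$ is in $C_0$ for almost all even $\nu$. By $(**)$, the last one is in $C_m$, and so contains a bit $1$, for almost all $\nu$. This contradicts (B3).

*Step 3: the next round is located.* Let $\nu$ be even and large. By (1),
$$x_i=x_i^\nu\sqsubseteq x_j^{\nu+3},\qquad\text{where } j=\varphi_{\nu+2}(\varphi_{\nu+1}(\varphi_\nu(i))).$$
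By (2), $j=i$. No map $\varphi$ decreases its argument, so $\varphi_\nu(i)=\varphi_{\nu+1}(i)=i$. This proves (a) for $i+1$ and completes the induction.

Finally, let $i<j<N$. For large even $\nu$, (1) gives $x_j\sqsubseteq x^{\nu+1}_{\varphi_\nu(j)}$, and $\varphi_\nu(j)>i$. Then (2) shows that $x_i\not\sqsubseteq x_j$. Thus $(x_i)_{i<N}$ is a bad sequence with $|x_i|\le ni$. It follows that $N$ is finite and at most $K_\Sigma(n)+1$, and Step 1 gives $v_N\in\mathit{Acc}$. $\square$

*Proof of Theorem 4.1.* The grammars are those of Lemma 4.5. Lemma 4.6 shows that 1 implies 2. A common member gives a zigzag, and Lemma 4.7 shows that 3 implies 1. $\square$

### 4.3 Time and Depth

**Theorem 4.8** *Separability of multi-component tree adjoining grammars is KRUSKAL-complete under polynomial time reductions. It remains so for substitution grammars with two components.*

*Proof.* Membership is Theorem 3.7. Suppose that a machine decides a problem in time $K(p(|w|))$ on input $w$. Apply Theorem 4.1 with $n=p(|w|)$ and $\Sigma=\Sigma_n$, and let $\mathit{Acc}$ be the set of rejecting machine configurations. By Theorem 3.3, the languages are separable exactly if $w$ is accepted. $\square$

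These instances either intersect or are separable. Therefore the hardness also holds for every family of separators that contains the piecewise testable languages.

**Theorem 4.9** *For every $n$ there are two substitution grammars, with two components and size polynomial in $n$, whose languages are separable but not $K(n)$-separable.*

*Proof.* Take $\Sigma=\Sigma_n$, a process with $v_i=e^{2i}$, and let $\mathit{Acc}$ be the set of strings of odd length. By Theorems 4.1 and 3.3, the languages are separable.

Let $t\in L_1$ be the record of Lemma 4.6 with $N=K(n)+1$. Obtain $s$ by adding one letter $e$ to the process string of its last configuration. Then $s\in L_2$ and $t\sqsubseteq s$. An embedding in $s$ of a tree of depth at most $2N$ misses one of the $2N+1$ letters of that string, so the tree also embeds in $t$. Hence $t\equiv_{2N}s$. $\square$

**Corollary 4.10** *If an algorithm decides separability of two-component substitution grammars in at most $h(m)$ steps on inputs of size at most $m$, then $K(n)\le q(n+h(q(n)))$ for some polynomial $q$. No such algorithm can be proved to halt on all inputs in Peano arithmetic or in $\mathrm{ATR}_0$.*

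*Proof.* By the recursion theorem there is a machine $M$ that acts as follows on input $1^n$. It builds the grammars of Theorem 4.1 for $\Sigma_n$, $n$ and its own run on $1^n$, with $\mathit{Acc}$ the accepting configurations. Then it accepts exactly if they are separable.

For a suitable polynomial $q$, the machine halts within $q(n+h(q(n)))$ steps. If this number were at most $K(n)$, Theorem 4.1 would imply that $M$ accepts exactly if it does not. This proves the inequality.

Lepper [16] proved that, for each $\alpha$ below the small Veblen ordinal, some finite simply terminating rewrite system has derivations from terms of depth at most $n$ that are longer than the Hardy function $H_\alpha(n)$, for all large $n$. By simple termination such a derivation is a bad sequence, and each step multiplies the size by at most a constant. Lemma 3.6 with $g(m)=2^{2^m}$ gives $H_\alpha(n)\le K(cn^2)$ for large $n$.

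Every provably total recursive function of $\mathrm{ATR}_0$, and hence of Peano arithmetic, is eventually dominated by $H_{\Gamma_0}$ [8], and $\Gamma_0$ is below the small Veblen ordinal. If the algorithm provably halted, its worst-case running time would be such a function. The inequality would then bound $K(cn^2)$ by such a function, a contradiction. $\square$

## 5 Graph Grammars

For simple undirected graphs we take minors as pieces. Two graph languages are *separable* if some Boolean combination of conditions "$H$ is a minor" holds on the first and fails on the second. The languages are given by hyperedge replacement grammars [3]. For the lower bound we use a finer order on trees.

**Definition 5.1** In a *weighted alphabet*, each symbol $f$ and child number $\ell$ have a weight $\omega(f,\ell)\ge0$, an integer, which is carried by the corresponding edges. An embedding is a *gap embedding* if it sends each edge to a path all of whose edges have at least the weight of that edge.

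The simulation of gap conditions by the connectivity of a graph is due to Friedman, Robertson and Seymour [9]. We need a version that grammars can generate.

Let $t$ be a tree over a weighted alphabet with ranks at most $r$ and weights at most $C-2$. Form the tree $t^\circ$ by subdividing each edge from $u$ to $u\cdot\ell$ with a node $(u,\ell)$ labelled $\ell$. Give *capacity* $C$ to the upper half of the edge, and capacity $\omega+1$ to the lower half, where $\omega$ is the weight of the edge. Identify the symbols and the child numbers with distinct integers in $\{3,\dots,\lambda\}$, and let $Q=\lambda+(r+3)C+5$.

The graph $\Gamma(t)$ has one *block* for each node of $t^\circ$. For a node labelled $j$, the block is the complete graph on $Q$ vertices minus the edges of one cycle of length $j$. An edge of $t^\circ$ of capacity $c$ is replaced by $c$ edges between the two blocks. All these connecting edges are pairwise disjoint, and they avoid the vertices of the removed cycles.

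**Lemma 5.2** *If $\Gamma(s)$ is a minor of $\Gamma(t)$, then $s$ has a gap embedding in $t$.*

*Proof.* Fix disjoint connected branch sets in $\Gamma(t)$ that witness the minor. Consider the $Q$ branch sets belonging to the block of a node $u$ of $s^\circ$.

An edge of $t^\circ$ divides $\Gamma(t)$ into two sides joined by at most $C$ edges. So at most $C$ of these branch sets meet both sides, and some side wholly contains at least $(Q-C)/2$ of them. A branch set wholly in the other side would be adjacent to all but at most two of those. This would give $(Q-C)/2-2\le C$, which is false.

Orient each edge of $t^\circ$ towards the only side that contains whole branch sets, and let $\eta(u)$ be a sink. Every one of the $Q$ branch sets meets the block of $\eta(u)$. Therefore each contains exactly one vertex of that block, and no other branch set meets the block. In particular, $\eta$ is injective.

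A vertex of the removed cycle of this block has no neighbour outside the block, so it is a branch set by itself. Consecutive vertices of the cycle are not adjacent. Thus the complement of the block of $u$ contains a cycle of the same length, and $\eta$ preserves labels.

Let $uu'$ be an edge of $s^\circ$ of capacity $c$. The branch sets at the ends of its connecting edges form $c$ disjoint connected sets. These join the blocks of $\eta(u)$ and $\eta(u')$ and avoid the blocks of all other images. Hence the path from $\eta(u)$ to $\eta(u')$ contains no other image, and all its edges have capacity at least $c$.

The edges of capacity $C$ form disjoint stars centred at the nodes of $t$. Since labels are preserved, $\eta(u,\ell)=(\eta(u),\ell)$ for every node $u$ of $s$. The path from there to $\eta(u\cdot\ell)$ avoids $\eta(u)$, so it descends into the $\ell$-th subtree. The bound on its capacities is the gap condition. $\square$

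By this lemma and the graph minor theorem [18], bad sequences for gap embeddings are finite. For a weighted alphabet $\Sigma$, define $K^{\mathrm{gap}}_\Sigma(n)$ like $K_\Sigma(n)$, using gap embeddings.

**Lemma 5.3** *Given a weighted alphabet $\Sigma$, a number $n$ and a process, with $n$ and the weights in unary, one can construct in polynomial time two hyperedge replacement grammars whose languages are inseparable exactly if $v_N\in\mathit{Acc}$ for some $N\le K^{\mathrm{gap}}_\Sigma(n)+1$.*

*Proof.* We first adapt Theorem 4.1 to gap embeddings. Let $\hat f$ inherit the weights of $f$, and give weight $0$ to the edge leading to its stack and to all other auxiliary edges. In *attach*$(f,\ell)$, inspect only the nodes of the $\ell$-th subtree that can be reached from its root by edges of weight at least $\omega(f,\ell)$. In Lemma 4.5 this means that *Zero* is inherited only along such edges.

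With this change, the bits in Lemma 4.6 describe gap embeddings. Lemma 4.7 also remains valid with gap embeddings throughout. They are embeddings, they compose, and they restrict to fields, entries and underlying trees. In Step 2, the gap condition places $\eta(p_1)$ among the nodes inspected from $\eta(p_2)$.

Let $L_1,L_2$ be the resulting languages. The graph $\Gamma(f(t_1,\dots,t_r))$ is obtained from the graphs $\Gamma(t_\ell)$ by adding $r+1$ blocks, joined to at most $C-1$ distinguished vertices of the root block of each $\Gamma(t_\ell)$. Replace each nonterminal with $d$ components by a hyperedge with $d(C-1)$ attachment vertices. Since each variable is used exactly once, this turns the rules into hyperedge replacement rules for $\Gamma(L_1)$ and $\Gamma(L_2)$.

If the process accepts within the bound, these graph languages intersect, so they are inseparable. Conversely, suppose that they are inseparable. By [18], the proof of Theorem 3.3 applies to minors, with size in place of depth, and gives a zigzag. Lemma 5.2 turns it into a zigzag of gap embeddings between $L_1$ and $L_2$. Hence the process accepts within the bound. $\square$

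For finite rooted trees labelled in $\{1,\dots,n\}$, a *Friedman embedding* is an injective map $\eta$ that preserves labels and closest common ancestors and satisfies the following condition. If $u'$ is a child of $u$, every node strictly between $\eta(u)$ and $\eta(u')$ has label at least that of $u'$.

Let $F(n)$ be the greatest length of a sequence of such trees, the $i$-th having at most $ni$ nodes, in which no tree has a Friedman embedding in a later one. By Friedman's theorem, $F$ is finite and is not bounded by any provably total recursive function of $\Pi^1_1\text{-}\mathrm{CA}_0$ [20, 9].

**Theorem 5.4** *Separability of hyperedge replacement graph languages is decidable. If an algorithm decides it in time $h$, then $F(n)\le q(n+h(q(n)))$ for some polynomial $q$. Hence no algorithm for it can be proved to halt on all inputs in $\Pi^1_1\text{-}\mathrm{CA}_0$.*

*Proof.* Run Figure 1 with minors. The set $D$ is definable in monadic second-order logic. Hyperedge replacement languages are effectively closed under intersection with such sets, and under monadic second-order transductions, which include taking minors [3]. So we obtain a grammar for ${\downarrow}(L_j\cap D)$.

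The excluded minors of a minor-closed set can be computed from a hyperedge replacement grammar for it [4]. The set $D-{\downarrow}(L_j\cap D)$ is nonempty exactly if it contains one of them. Thus every iteration is effective, which proves decidability.

For the lower bound, let $\Delta_n$ have a constant $o$ and, for $1\le l\le n$, a unary symbol $p_l$ and a binary symbol $q_l$. Put
$$\omega(p_l,1)=\omega(q_l,2)=n+1,\qquad\omega(q_l,1)=l.$$
Code a tree $T$ with root label $l$ and subtrees $T_1,\dots,T_m$, whose root labels are $l_1,\dots,l_m$, by
$$\overline T=p_l\bigl(q_{l_1}(\overline{T_1},\ q_{l_2}(\overline{T_2},\ \cdots\ q_{l_m}(\overline{T_m},o)\cdots))\bigr).$$
Then $|\overline T|\le3|T|$.

A gap embedding of codes induces a label-preserving map on the original nodes. It sends the chain of symbols $q$ of a node into the chain of its image, because the edges that leave a chain have weight at most $n$. So distinct children go to distinct subtrees of the image. Also, a path in a code enters an original node labelled $l$ through an edge of weight $l$. The induced map is therefore a Friedman embedding, and
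$$F(n)\le K^{\mathrm{gap}}_{\Delta_n}(3n).$$

The diagonal argument of Corollary 4.10, using Lemma 5.3 for $\Delta_n$ and $3n$, now gives the stated inequality. The last assertion follows from Friedman's theorem. $\square$

## 6 Conclusions and Future Work

It can be decided whether piecewise tests distinguish two classes generated by multi-component tree adjoining grammars. In the worst case, the depth needed for grammars of size $n$ is $K(n^{\Theta(1)})$, and the decision problem is complete for the corresponding time class. So, although a suitable $k$ for the inference method of [17] can be computed whenever one exists, no general bound on it is provably total in $\mathrm{ATR}_0$. For graph grammars the problem is still decidable, and its complexity exceeds every provably total function of $\Pi^1_1\text{-}\mathrm{CA}_0$.

Two questions remain open. The lower bound uses nonterminals with two components, and it does not determine the complexity for ordinary tree adjoining grammars, or for synchronous ones that keep their two components in separate trees. For graph grammars we have not proved a matching upper bound.
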